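# The Intersection Algorithm for a Line and a Polymatroid Takes Θ(n⁴) Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Summary.** Fonlupt and Skoda gave a combinatorial algorithm that intersects a half-line with a polymatroid on $n$ elements in $O(n^5)$ iterations, and suggested that $n^4$ might be enough. We prove that every execution has $O(n^4)$ iterations. This lowers the running time from $O(n^8+\gamma n^7)$ to $O(n^7+\gamma n^6)$, where $\gamma$ is the cost of one evaluation. Our main result is that the exponent 4 is exact. With a fixed, suitably chosen tie-breaking order, the algorithm makes $\Omega(n^4)$ iterations on a weighted coverage function, even if every Carathéodory step returns a best possible basis. The iterations counted in this example are degenerate. If the basis may be chosen freely, a perturbed instance has an execution with $\Omega(n^4)$ non-degenerate iterations.

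**Key words:** Polymatroid, submodular function, line search, strongly polynomial algorithm, lower bound.

## 1 Introduction

Let $f$ be a normalized, monotone, submodular function on a set $N$ of $n$ elements, positive on nonempty sets. Its polymatroid is
$$P(f)=\{x\in\mathbb R^N_+ \mid x(S)\le f(S)\text{ for all }S\subseteq N\}.$$
For a direction $u>0$, the Intersection Problem asks for $\max\{\lambda\mid\lambda u\in P(f)\}$.

The Intersection Algorithm of Fonlupt and Skoda [7] stores a point $\lambda u$ as a convex combination of at most $n$ greedy vertices, called a basis. An iteration constructs $n$ neighbouring orders. If one of them generates the same vertex as the order it came from, it replaces that order. We call this degenerate case a *null iteration*. Otherwise the iteration is *proper*: the point advances and a Carathéodory step extracts a new basis. The algorithm leaves open which basis is extracted, and it breaks ties by an arbitrary numbering of the orders.

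The bound proved in [7] is $O(n^5)$ iterations, and the end of Section 3 of that paper raises the possibility of $n^4$. We determine the worst case.

* Every execution has $O(n^4)$ iterations (Theorem 1).
* For a suitable fixed numbering, there is a weighted coverage function that requires $\Omega(n^4)$ iterations when the extracted basis always has the largest possible value of $\lambda$ (Theorem 2). The iterations counted are null.
* With the same numbering and a free choice of basis, $\Omega(n^4)$ proper iterations can occur (Theorem 3).

The second result is the main one. It shows that solving a linear program over all available vertices in each proper iteration does not improve the exponent.

Convex combinations of greedy vertices go back to Cunningham [3]. They underlie the minimization algorithms of Schrijver [14], of Iwata, Fleischer and Fujishige [11], and of Orlin [13], whose method Nagano [12] extended to the parametric problem in time $O(n^6+\gamma n^5)$. Cutting plane methods are now faster: see Ene and Nguyen [5] for minimization, and Gupta and Zhu [10] for weakly polynomial line search. Theorem 1 is therefore not a record for the problem itself. Its proof charges the growth of a potential to increases of distance labels, an idea familiar from Goldberg and Tarjan [9] and from the analyses in [6, 13, 15].

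Less is known about lower bounds. Submodular minimization needs $\Omega(n\log n)$ evaluations for deterministic algorithms [1] and $\Omega(n)$ greedy vertices [2]. These bounds say nothing here, since one iteration already computes $n$ vertices. Goemans, Gupta and Jaillet [8] use geometrically growing values to show that parts of their analysis of Newton's method for line search are tight. Our example also uses geometric weights, and is in the spirit of Zadeh's networks for shortest augmenting paths [16]. We know of no earlier lower bound for the Intersection Algorithm.

Section 2 describes the algorithm. Section 3 proves the upper bound and Section 4 the two lower bounds. Section 5 lists the questions that remain.

## 2 Preliminaries

**1.** An *order* $O$ is a sequence of distinct elements of $N$. The elements absent from it are its *singletons*. Its greedy vertex $a(O)$ gives $0$ to a singleton, and gives $f(S\cup\{j\})-f(S)$ to an element $j$ whose set of predecessors is $S$ [4].

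A set $K$ of orders is a *positive basis* of *value* $\lambda$ if its vertices are linearly independent and
$$\lambda u=\sum_{O\in K}\alpha_O\,a(O),\qquad \sum_{O\in K}\alpha_O=1,\qquad \alpha>0.$$

**2.** Form a digraph on $\{0\}\cup N$. It has an edge $(0,j)$ if $j$ is a singleton of some order of $K$, and an edge $(i,j)$ if $i$ precedes $j$ in some order of $K$. Let $d(j)$ be the distance from $0$ to $j$. Thus
$$d(j)\le d(i)+1\quad\text{whenever } i\text{ precedes }j\text{ in an order of }K.\tag{1}$$

An element is *bad* in $O$ if it is a singleton or has a predecessor of smaller distance. Otherwise it is *good*. The *height* $h(O)$ is the number of bad elements.

If $j$ is bad in $O$, then *moving* $j$ gives an order $O*j$. A singleton is appended at the end. Any other bad element is put immediately before the first element of smaller distance. The move is *null* if $a(O*j)=a(O)$.

**3.** All orders carry distinct indices. Among the orders of $K$ in which $j$ is bad, let $O_j$ be the one of greatest height, ties going to the smallest index. The *top order* is chosen by the same rule from all of $K$. It equals $O_j$ for each of its bad elements $j$. Put $b^j=a(O_j*j)-a(O_j)$.

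Suppose that no $b^j$ is zero. By [7, Lemmas 1 and 3], after renaming the elements, the matrix with columns $b^j$ is upper triangular, with positive diagonal, nonpositive entries elsewhere and nonnegative column sums. Hence $u=\sum_j\mu_jb^j$ with $\mu>0$. Put $\nu_O=\sum_{j:O_j=O}\mu_j$.

**INTERSECTION ALGORITHM** [7]

*step 1.* Let $K$ consist of the $n$ orders of length one.

*step 2.* If some element is not reachable from $0$, stop.

*step 3 (null iteration).* If $b^j=0$ for some $j$, replace $O_j$ by $O_j*j$ for one such $j$, and go to step 2.

*step 4 (proper iteration).* Let $\hat O$ minimize $\alpha_O/\nu_O$ among the orders with $\nu_O>0$, and put
$$A=\bigl(K\cup\{O_j*j\mid j\in N\}\bigr)\setminus\{\hat O\}.$$
Replace $K$ by a positive basis $K^*\subseteq A$, and go to step 2.

A basis $K^*$ exists by [7, Lemma 2]. An iteration can be implemented in time $O(n^3+\gamma n^2)$ [7, Section 3].

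**Lemma 1.** *With the distances held fixed, the bad elements of $O*j$ are those of $O$ other than $j$. Distances never decrease during the algorithm. A good element of an order stays good until its own distance increases.*

*Proof:* The moved element becomes good. Any element that it jumps over either is, or is preceded by, the element $i$ before which $j$ is put, and $d(i)<d(j)$. By (1) such an element has distance at most $d(j)$. So its status does not change, and the new edges respect (1). Deleting orders cannot shorten a path. The last assertion follows from the definition of a bad element. ∎

Every $O_j*j$ belongs to $A$. Indeed, $\hat O=O_l$ for some $l$, and $O_l=O_j*j$ would make $l$ bad in the higher order $O_j$.

**4.** The *best-basis rule* takes for $K^*$ any positive basis of largest value in $A$. Such a basis is optimal for the linear program
$$\min\Bigl\{\sum_{O\in A}\beta_O \Bigm| \sum_{O\in A}\beta_O\,a(O)=u,\ \beta\ge0\Bigr\}.$$
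If $|K^*|=n$, it is a nondegenerate optimal basis. For any $B>0$, duality then gives a vector $p$ such that the *price* $p(O)=p\cdot a(O)$ satisfies
$$p(O)=B\quad(O\in K^*),\qquad p(O)\le B\quad(O\in A).\tag{2}$$

## 3 The Upper Bound

Put $\Delta=\sum_j h(O_j)\le n^2$. Call $O\in K$ *critical* if $h(O)=h(O_j)$ for some $j$ that is bad in $O$. The first claim below is from [7]. The second is the additional observation that we need.

**Claim.** *If an iteration changes no distance, then either $\Delta$ decreases, or $\Delta$ is unchanged and the number of critical orders decreases.*

*Proof:* If $j$ is bad in a new order $O_l*l$, then $h(O_l*l)<h(O_l)\le h(O_j)$. So no term of $\Delta$ increases. If none decreases, no order becomes critical, while a critical order has been removed. ∎

**Claim.** *If an iteration increases $r$ distances, then $\Delta$ increases by at most $2nr$.*

*Proof:* By Lemma 1, only these $r$ elements can become bad, so each height increases by at most $r$. Any other element $j$ is bad only in orders whose height, under the old distances, was at most $h(O_j)$. Its term therefore increases by at most $r$. Each of the remaining $r$ terms increases by at most $n$. ∎

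**Theorem 1.** *Every execution of the Intersection Algorithm has $O(n^4)$ iterations. The implementation of [7] runs in time $O(n^7+\gamma n^6)$.*

*Proof:* There are at most $n^2$ increases of a distance, so the total increase of $\Delta$ is at most $2n^3$. Hence $O(n^3)$ iterations change a distance or change $\Delta$. There are at most $n$ critical orders, so at most $n$ other iterations occur in a row. ∎

The Parametric Intersection Algorithm of [7] freezes the unreachable elements, which form an initial segment of every order, and continues with a modified direction. The same count applies to it if a frozen element is given distance $\infty$ and contributes $0$ to $\Delta$.

## 4 The Lower Bound

We construct an instance with $\Theta(n^2)$ successive increases of a distance. Each requires the same move to be made separately in $\Theta(n)$ orders. Whenever one of these orders is treated, the best basis takes in $\Theta(n)$ slightly modified copies of it. The algorithm then spends a null iteration on each copy.

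Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. Until Section 4.6 we use the best-basis rule.

### 4.1 The instance

Let $m=\lfloor n/91\rfloor$. Partition $N$ into three sets:

* $X=X_1\cup\dots\cup X_m$, where $|X_1|=m$ and $|X_s|=2$ for $s\ge2$;
* $Z$, with $|Z|=42m$;
* $G$, with $|G|\ge46m$ and a distinguished element $g_0$.

List $X$ as $x_1,x_2,\dots$, taking first $X_1$, then $X_2$, and so on.

An *event of* $x\in X_s$ is a pair $(t,x)$ with $0\le t<s$. The event $\ell(x)=(s-1,x)$ is called *final*. Sort all events by $t$ and then by $x$, and identify them with their ranks $1,\dots,R$. Put
$$\varepsilon=n^{-3},\qquad w_\rho=\varepsilon^{2\rho},\qquad B=1/w_{R+2}.$$
The events after $\rho$ have total weight at most $2\varepsilon^2w_\rho$.

Let $f(S)$ be the total weight of those of the following sets, called *items*, that meet $S$.

| item | weight |
|---|---|
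| $N$ | $B$ |
| $X\cup Z$, $\;Z$, $\;G$, $\;\{g_0\}$ | $1$ each |
| $\{x\}\cup G$, for each event $\rho=(0,x)$ | $w_\rho$ |
| $\{x\}\cup X_1\cup G$, for each event $\rho=(1,x)$ | $w_\rho$ |
| $\{x\}\cup X_t$, for each event $\rho=(t,x)$ with $t\ge2$ | $w_\rho$ |

Let $W_x$ be the total weight of the events of $x$. The direction is
$$u_z=B/|Z|\ \ (z\in Z),\qquad u_x=W_x-\varepsilon w_{\ell(x)}\ \ (x\in X),\qquad u_g=w_{R+1}\ \ (g\in G).$$
All these numbers are rationals with $O(n^2\log n)$ bits.

In an order, an item is *held* by the first of its elements to appear, if any does. The coordinate $a_j(O)$ is the total weight held by $j$. A move transfers items only to the moved element, and it is null exactly when that element gains no item.

An order *realizes* the event $(t,x)$ if $x$ holds the corresponding item. Its *gap* is the first event that it does not realize, provided that it realizes a later one.

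We number the orders in the following sequence, arbitrarily where nothing is specified.

1. $[x_1],[g_1],[x_2],[g_2],\dots,[x_{|X|}],[g_{|X|}]$, where the $g_i$ are distinct elements of $G\setminus\{g_0\}$, and then the other orders of length one.
2. The other orders that meet $G$.
3. The remaining orders without a gap.
4. The remaining orders whose gap is $\ell(q)$ for some $q\in X_1$, by increasing weight of the gap.
5. All others.

Every nonempty order has coordinate sum between $B$ and $B+5$, and $B\le u(N)\le B+1$. In any positive basis, therefore, $|\lambda-1|\le5/B$. Considering the coordinates in $N\setminus Z$, those in $G$, and a single $z\in Z$, we obtain these bounds on total coefficients:
$$\alpha(\text{not starting in }Z)\le\frac2B,\qquad \alpha(\text{meeting }G)\le2nw_{R+1},\qquad \alpha(\text{starting with }z)\ge\frac1n.\tag{3}$$
In particular, apart from the item $N$, the orders not starting in $Z$ contribute at most $10/B$ to any coordinate $j$. This is less than $\lambda u_j$.

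**Lemma 2.** *If some order of $K$ avoids $G$ at a proper iteration, then the top order avoids $G$.*

*Proof:* Appending an element of $G\setminus\{g_0\}$ to an order that meets $G$ is a null move. A top order meeting $G$ would therefore contain $G\setminus\{g_0\}$. These elements have distance 1, so its height would be at most $n-|G|+1<|G|$. But an order avoiding $G$ has height at least $|G|$. ∎

### 4.2 Rounds

The execution will be divided into consecutive *rounds* $\rho=1,2,\dots$, one for each event. We write $\rho=(t,y)$ and follow the execution as long as $t\le m-3$. In this range, the next event of an element comes at least four ranks later.

In round $\rho$, an element $x\in X$ is *retired* if $\ell(x)<\rho$, and *active* otherwise. An order is *main* if it begins with all the elements of $Z$ and avoids $G$. An order *belongs to* $g\in G$ if $g$ is the only element of $G$ that holds an item in it.

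We shall prove that the following statements hold at every proper iteration of round $\rho$.

**(R1)** $K$ consists of the following $n$ orders.

* For each $z\in Z$, a *complete* order. This is a main order starting with $z$ that realizes exactly the events $<\rho$, or exactly the events $\le\rho$.
* For each retired $x$, a *deficient* order. This is a main order with gap $\ell(x)$ that realizes one of those two sets of events with $\ell(x)$ removed.
* For each active $x$, an *$x$-server*, which starts with $x$ and belongs to $g_0$.
* For each $g\in G$, a *$g$-order*, which starts in $Z$ and belongs to $g$.

A main order is *advanced* if it realizes $\rho$, and *late* otherwise. Some main order is late, and all complete orders are late when the round begins.

**(R2)** For $x\in X$ we have $d(x)=r+1$, where $(r,x)$ is the first event of $x$ that is $\ge\rho$ if $x$ is active, and is $\ell(x)$ if $x$ is retired. One exception is allowed: if $\rho-1=(r,y')$ is not final, then $y'$ may still have distance $r+1$, and is then called *pending*. Moreover, if $\rho>1$, every order of $K$ meets $Z$.

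**(R3)** An element $x\in X$ is bad in a main order of $K$ exactly when that order does not realize $(d(x)-1,x)$.

**(R4)** For $g\ne g_0$, the $g$-order realizes every non-final event $<\rho$, except possibly $\rho-1$ at the first proper iteration of the round.

At the first proper iteration of round 1, and only there, each $g$-order starts with $g$ instead of starting in $Z$.

**Lemma 3.** *After $|X|$ proper iterations and some null iterations, the algorithm reaches a proper iteration at which (R1)–(R4) hold for $\rho=1$.*

*Proof:* We show that iteration $i\le|X|$ replaces $[x_i]$ by $[x_i,g_0]$ and $[g_i]$ by $[g_i,x_i]$, and changes nothing else.

All distances are 1. We have $O_j=[x_i]$ for $j\ne x_i$, and $O_{x_i}=[g_i]$. None of these moves is null. By (3), $K^*$ has an order starting with each element, hence exactly one. Then (2) gives $|p_j-1|\le10/B$ for all $j$. Appending $g_0$ to $[x_i]$ gains weight at least 2, while any other element gains at most $1+2\varepsilon^2$. So (2) selects $[x_i,g_0]$. It likewise selects $[g_i,x_i]$.

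The null iterations that follow append only elements of $Z$ to the orders $[z]$, and no element of $Z$ to the other orders. All distances remain 1. At the next proper iteration, the top order starts in $Z$ by Lemma 2. It contains all of $Z$, since it has no null move. As its height is greatest, the other orders starting in $Z$ also contain all of $Z$. ∎

### 4.3 One proper iteration

In Lemmas 4 to 8 we assume (R1)–(R4) at the proper iterations considered and at the earlier proper iterations of the rounds. Let $T$ be the top order.

**Lemma 4.**

*(a) The elements of $Z$ have a common distance, and no element has a larger one. If $\rho>1$, it exceeds the least distance of an active element by exactly 1.*

*(b) Let $H$ be $|G|+1$ plus the number of active elements that are not pending. A deficient order has height $H$ if late and $H-1$ if advanced. A complete order has height $H-1$ if late and $H-2$ if advanced. The order $T$ is a late main order, and is deficient if some deficient order is late. Moreover, $O_j=T$ for $j\in G$ and for every active $j$ that is not pending.*

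*(c) If $x$ is retired or pending and is bad in $O\in K$, then $O$ does not realize $(d(x)-1,x)$, and $O*x$ has the same first element as $O$.*

*(d) For $z\in Z$, the order $O_z$ does not start in $Z$.*

*(e) No move destroys the realization of an event $\le\rho$. The only new event realized by $T*y$ is $\rho$. If $\rho$ is final and $T$ is complete, write $\rho+1=(t,y^+)$. Then the only new event realized by $T*y^+$ is $\rho+1$.*

*Proof:* (a) If some order avoids $Z$, then $\rho=1$ and all distances are 1. Otherwise no element of $Z$ is a singleton, since appending it would be null. Let $\delta\ge2$ be the least distance in $Z$, and suppose that every active element has distance at least $\delta$.

Among the orders in which some element of $Z$ of distance $\delta$ is bad, take the highest, ties going to the smallest index. Let $z$ be the first such element in it. This order is $O_z$. The move of $z$ does not reach the first position. Nor does it jump over an element of $Z$, since by (1) that element would have distance $\delta$ and be bad. So the move is null, a contradiction.

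Thus some active $x$ has $d(x)<\delta$. Since $x$ starts an order, all distances are at most $d(x)+1\le\delta$.

(b) By (a), the elements of $Z$ are good in main orders. The heights follow from (R2) and (R3). Lemma 2 shows that $T$ is main. Complete orders have smaller indices than deficient orders, which gives the rest.

(c) Put $d(x)=r+1$. By (R2) and (a), active elements and elements of $Z$ have distance at least $r+1$. So $x$ does not move to the first position. If $r=0$, then $x$ is a singleton. If $r\ge1$, then $x$ is preceded by an element of distance $r$. Such an element lies in $X_r$, or in $G$ when $r=1$, and hence in the item of $(r,x)$.

(d) Otherwise the first element of $O_z$ holds every item containing $z$. By (a), $z$ does not pass it, so the move is null.

(e) If $(r,x)\le\rho$, then $d(x)\ge r+1$. Any other element of its item has distance at most $\max(r,1)$. By (1), it cannot jump over $x$.

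Moving $y$ puts it ahead of all elements of distance at most $t$, so $T*y$ realizes $\rho$. Let $(r,y)$ be an event with $r>t$. The events $(t,x)$ with $x\in X_r$ are earlier than $\rho$, and $T$ realizes at least one of them. By (R3) and (1), the corresponding $x$ precedes all elements of distance at most $t$. It therefore precedes $y$ in $T*y$, and $(r,y)$ is not realized.

The same argument applies to $y^+$, which is not pending. A complete $T$ misses only $\rho$ among the events before $\rho+1$, so it again realizes one of the required events. ∎

Lemma 4 describes the new orders in $A$:

* the main orders $T*x$, for $x$ active and not pending;
* the $g$-orders $T*g$;
* complete orders obtained by moving a retired element in its deficient order;
* servers and $g$-orders in which a retired or pending element has been moved;
* the orders $O_z*z$, which are of the same kind as $O_z$, except that moving $z$ to the front of a server gives a $g_0$-order.

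Call the iteration *closing* if $\rho$ is final and $K^*$ contains no $y$-server. In that case put $\tau=\rho+1$ and disregard the $y$-servers in $A$. Otherwise put $\tau=\rho$. Let $D=\{x\in X\mid\ell(x)<\tau\}$.

We give each order of $A$ a *type* in $N$. An $x$-server has type $x$, and a $g$-order has type $g$. A main order has type $x\in D$ if it does not realize $\ell(x)$. If there is no such $x$, its type is its first element.

Call $z\in Z$ *free* if no deficient order starts with it. At least $39m$ elements are free. In a proper iteration, the complete order of a free element has a new main order with the same first element only if it is $T$.

**Lemma 5.** *The basis $K^*$ contains exactly one order of each type. At a closing iteration, every deficient order of $K$ is advanced. If $\rho$ is final and the iteration is not closing, some main order of $K^*$ is late.*

*Proof:* Each type $g\in G$ occurs, by (3).

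For every $x\in X$, some main order of $K^*$ fails to realize an event of $x$. Otherwise, by (3), coordinate $x$ would be at least $(1-2nw_{R+1})W_x>\lambda u_x$. This proves the last assertion, and shows that each type in $D$ occurs.

Suppose that $K^*$ has no $x$-server. Let $\theta$ be the total coefficient of the orders not realizing $\ell(x)$, and put $w=w_{\ell(x)}$. Every event item containing $x$ comes from an event of $x$ or from an event later than $\ell(x)$. Therefore
$$\lambda(W_x-\varepsilon w)\le W_x-\theta w+2\varepsilon^2w+10/B,\qquad\text{whence}\quad\theta\le2\varepsilon.\tag{4}$$

Inequality (4) applies to each $x\in D$. With (3), it shows that each type $z\in Z$ has total coefficient at least $1/n-2n\varepsilon-2nw_{R+1}>2\varepsilon$.

Now suppose that some $x\in X\setminus D$ has no server in $K^*$. By the definition of a closing iteration, $\ell(x)>\rho$. By (4), each type $z$ has an order realizing $\ell(x)$. But $T*x$ is the only main order in $A$ that can realize it. This contradiction shows that all types occur.

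At a closing iteration, each free $z$ starts an advanced order of $A$. Its complete order is therefore $T$, or was the top order earlier in the round. By Lemma 4(b) and (e), all deficient orders are advanced. In particular, no order has two types. Since $|K^*|\le n$, each type occurs exactly once. ∎

We may now use (2). Within each type, $K^*$ contains an order of greatest price.

**Lemma 6.** *The $g$-orders of $K^*$ start in $Z$, and*
$$|p_j-1|\le\frac{10}B\ \ (j\in Z\cup (X\setminus D)),\qquad |p_x|\le\frac{8w_\tau}{w_{\ell(x)}}\le8\varepsilon^2\ \ (x\in D),\qquad |p_g|\le6\varepsilon^2\ \ (g\in G).\tag{5}$$
*If $O,O'\in A$ are main orders of the same type and only $O$ realizes $\tau$, then*
$$p(O)-p(O')=(1+O(\varepsilon^2))\,w_\tau.\tag{6}$$

*Proof:* Let $M=\max_j|p_j|$. If the order of type $j$ in $K^*$ starts with $j$, then $|p_j-1|\le5M/B$.

For an order $O$ starting with $z\in Z$, let $C(O)$ be the order of type $z$ in $K^*$. Let $O\in K^*$ have type $x\in D\cap X_s$. Both $O$ and $C(O)$ realize all events $<\tau$ other than $\ell(x)$. Let $x^-\in X_{s-1}$ be the holder of $\ell(x)$ in $O$, and read $p_{x^-}=0$ if there is none. The equality $p(O)=p(C(O))$ gives
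$$w_{\ell(x)}\,|p_x-p_{x^-}|\le3Mw_\tau .$$
Induction on $s$ yields $|p_x|\le4Mw_\tau/w_{\ell(x)}$. The same comparison for a $g$-order starting in $Z$ gives $|p_g|\le3M\varepsilon^2$. Together these bounds imply $M\le2$.

If the $g$-order of $K^*$ started with $g$, we would have $p(T*g)\ge B+1-O(\varepsilon^2)$, contrary to (2). This proves (5).

Now let $O\in A$ be main. If $O$ does not realize $\tau$, that item is held by an element of $D$ or by no element. Writing brackets for indicators, (5) gives
$$p(O)-B=\bigl([O\text{ realizes }\tau]-[C(O)\text{ realizes }\tau]\bigr)w_\tau-c+O(\varepsilon^2w_\tau).$$
Here $c=w_{\ell(x)}p_x$ if $O$ has type $x\in D$, and $c=0$ otherwise.

Main orders of the same type have the same $C(O)$, except for type $y$ at a closing iteration. In that case no order $C(O)$ realizes $\tau$. In both cases (6) follows. ∎

We can now follow the main orders.

*Suppose that the iteration is not closing.* An advanced deficient order is alone in its type, so it stays. An advanced complete order is not $O_j$ for any $j$, so it remains in $A$. By (6), its type is again represented by an advanced order. The type of $T$ also becomes advanced, because $T*y\in A$, and so no $T*x$ with $x\neq y$ active is selected.

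Thus $K^*$ has the form (R1). If all its main orders are advanced, then $\rho$ is not final by Lemma 5, and round $\rho+1$ begins.

*Suppose that the iteration is closing.* Then $T$ is complete. By (6), type $y$ is represented by $T*y^+$, which has gap $\rho$ and becomes the deficient order of $y$. The other main orders of $K^*$ realize $\rho$ and no later event. Again (R1) holds, and round $\rho+1$ begins.

A round cannot end until the complete order of each free element has been the top order. Hence **every round has at least $39m$ proper iterations**, and only the last can be closing.

### 4.4 Completing the induction

**Lemma 7.** *Suppose that $\rho-1$ is not final and $g\ne g_0$. After the first proper iteration of round $\rho$, the $g$-order realizes $\rho-1$.*

*Proof:* Suppose that the $g$-order $O\in K^*$ does not, and compare it with $C(O)$. By (R4) and Lemma 4(e), both realize all earlier non-final events.

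Set aside the term $p_ga_g(O)$. By (5), the event $\rho-1$ contributes $-(1+O(\varepsilon^2))w_{\rho-1}$ to $p(O)-p(C(O))$. Each earlier final event contributes $O(w_\rho)$, and so do the events $\ge\rho$ taken together. The total difference is zero and $a_g(O)\le2$, so $p_g\ge w_{\rho-1}/4$.

By (6), $p(T)\ge B-2w_\rho$. Hence $p(T*g)\ge p(T)+p_g>B$, contrary to (2). ∎

**Lemma 8.** *Before round 1 ends, every order of $K$ meets $Z$. In a later round, a pending element ceases to be pending before the round ends.*

*Proof:* After the first proper iteration of round 1, only servers can avoid $Z$. While one does, $O_z$ is such a server at each proper iteration, and $p(O_z*z)>p(O_z)$. It is replaced, and every other order of its type meets $Z$. This happens at most $|X|$ times.

Now suppose that $y'$ is pending throughout the first $38m$ proper iterations of round $\rho$. By (R2) and Lemma 4(a), all distances are constant during this period, including its null iterations. So $H$ is constant, and all heights are at most $H$.

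At a proper iteration, $O_{y'}$ is not main. If $d(y')=1$, its move only adds weight to $y'$. Otherwise $y'$ takes the item of $\rho-1$, and possibly items of its earlier events, from elements of $D\cup G$. The other items it takes have total weight $O(\varepsilon^2w_{\rho-1})$. In both cases, (5) shows that the price rises by at least $w_R/2$.

A move of an element of $Z$ that preserves the type changes the price by at most $20/B$. Therefore $O_{y'}$ leaves the basis. If the next order of its type is obtained from it, the element moved is $y'$ or a retired element.

Call a *line* a maximal sequence of orders of one type in successive bases, each equal to the previous one or obtained from it by a move. Every element outside $Z\cup\{y'\}$ is bad in a main order of height at least $H-1$. It can therefore be moved only in an order of height $H$ or $H-1$. During our period, a line undergoes at most two such moves, and once $y'$ has been moved it stays good. Hence a line supplies $O_{y'}$ in at most three proper iterations.

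It remains to count the lines. The servers form at most $|X|$ lines. By Lemmas 7 and 4(c), the $g$-orders with $g\ne g_0$ can supply $O_{y'}$ only at the first iteration.

A line of type $g_0$ is present at the start, or begins with $T*g_0$, or begins with $S*z$ for a server $S$. In the second case $y'$ is good in it.

In the third case the line matters only if $y'$ is bad in $S$. Its orders are lower than $S$, so it cannot supply $O_{y'}$ while $S\in K$. Of all the lines coming from $S$, only the one present just after $S$ leaves can do so. The first element of $S$ has smaller distance than the elements of $Z$, so no element of $Z$ is moved within the line of $S$. That line thus contains at most three distinct orders in which $y'$ is bad. Altogether, at most $3|X|+1$ lines of type $g_0$ matter.

The number of proper iterations in the period is therefore at most
$$1+3|X|+3(3|X|+1)=12|X|+4<38m,$$
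a contradiction. ∎

**Proposition 1.** *The execution passes through all rounds $(t,y)$ with $t\le m-3$, and (R1)–(R4) hold at each of their proper iterations.*

*Proof:* Lemma 3 starts the induction. Section 4.3 and Lemma 7 show that a proper iteration preserves (R1) and (R4), for the same round or the next. Consider the bases from then until the next proper iteration. Null iterations change no holder.

Let $(r,x)$ be the event named for $x$ in (R2). Some main order does not realize it, so $x$ is a singleton of that order or follows an element of $X_r$. Induction on $r$ gives $d(x)\le r+1$. In particular, $d\le s$ on $X_s$.

The elements of $G$ have distance 1. Each element of $Z$ is a singleton of a server or follows its first element. So the algorithm does not stop. The lower bounds in (R2), and its last sentence, follow from Lemmas 1 and 8.

If a main order does not realize $(d(x)-1,x)$, the upper bounds just proved show that $x$ is bad in it and that its move is not null.

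For the converse in (R3), each new main order in $K^*$ arose from a move of some $x$ that made $x$ good and newly realized only $(d(x)-1,x)$. A good element of $X$ can become bad only when its distance rises. It is then the pending element, whose next event is realized by no main order. Thus (R3) persists.

Consequently, null iterations move only elements of $Z$ in main orders, and these orders remain main. By Theorem 1, another proper iteration follows. ∎

### 4.5 Counting the iterations

Fix a round $\rho=(t,y)$ with $2\le t\le m-3$ such that neither $\rho$ nor $\rho-1$ is final. All main orders are late when it begins.

List $X_1$ as $q_1,\dots,q_m$ so that the weights $\omega_i=w_{\ell(q_i)}$ increase. By Lemma 4(b) and the numbering, the top order at the $i$-th proper iteration, for $i\le m$, is the deficient order $S_i$ of $q_i$. It is replaced by $S_i*y$. For $g\ne g_0$, with $e_g$ the unit vector,
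$$a(S_i*g)=a(S_i)+(1+\omega_i)e_g.\tag{7}$$

**Claim.** *The vector $b=a(S_i*y)-a(S_i)$ does not depend on $i$.*

*Proof:* In each round $(r,x)$ with $r\ge1$, the deficient order of $q_i$ is the top order exactly once. The element $x$ is then put before the first element of distance $r$. That element lies in $X_r$, because a pending element of distance $r$ follows some element of $X_r$.

After the rounds with $r=1$, the order therefore consists of $Z$, then $X\setminus X_1$ in its listed order, then $X_1\setminus\{q_i\}$. The later moves of elements of $X$ take place within the middle part, and are the same for all $i$. ∎

**Claim.** *There is a set $G'\subseteq G\setminus\{g_0\}$ with $|G'|\ge44m$ such that, for every $i\le m$, the $i$-th proper iteration puts all the orders $S_i*g$ with $g\in G'$ into the basis.*

*Proof:* First let $i=1$, and let $y'$ be the element of the event $\rho-1$. Consider a $g$-order of $K^*$ with $g\ne g_0$ that is not $S_1*g$. It realizes $\rho-1$ by Lemma 7. Its line began in an earlier round with an order $T*g$ that did not. So $y'$ was moved within this line at a proper iteration.

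By Lemma 4(b), (c) and (R4), this can happen only at the first proper iteration of a round that follows an event of $y'$. There are at most $m$ such iterations, and each moves $y'$ in one order. So $S_1*g\in K^*$ for at least $|G|-1-m\ge44m$ elements $g\neq g_0$. Let $G'$ be the set of these.

Now consider iteration $i+1$, and let $O$ be the $g$-order of $K$ for some $g\in G'$. By induction, $O$ has the same holders as $S_i*g$. Appending $q_i$ to $O$ would be null. Together with Lemma 4(b), (c) and (d), this shows that $O$ is not $O_j$ for any $j$. So the only candidates of type $g$ are $O$ and $S_{i+1}*g$.

Put $\sigma=p\cdot b$, which is positive by (6). The vertices of $S_i*y$ and $S_{i+1}*y$ both occur in $K^*$. By (7) and the first claim,
$$p(O)=B-\sigma+(1+\omega_i)p_g,\qquad p(S_{i+1}*g)=B-\sigma+(1+\omega_{i+1})p_g .$$
If $O\in K^*$, then $p_g>0$ and the second price exceeds $B$. Hence $S_{i+1}*g\in K^*$. ∎

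**Claim.** *Each of the first $m$ proper iterations of the round is followed by at least $44m$ null iterations.*

*Proof:* Suppose that $S_i*g$, with $g\in G'$, is still in the basis at the next proper iteration. Its bad elements include $q_i$, the elements of $G\setminus\{g\}$, and all active elements that are not pending. So its height is at least $H-1$.

The only main order in which $q_i$ is bad is its deficient order. That order is now advanced, so it has height $H-1$, and its index is larger than that of $S_i*g$. Thus $O_{q_i}$ is not main. Then all items containing $q_i$ are already held in $O_{q_i}$, and $b^{q_i}=0$. This is impossible at a proper iteration.

All the orders $S_i*g$ with $g\in G'$ must therefore be removed first, and a null iteration removes only one order. ∎

**Theorem 2.** *For every large $n$ there are a weighted coverage function on $n$ elements, a positive direction and a fixed numbering of the orders such that every execution of the Intersection Algorithm with the best-basis rule has $\Omega(n^4)$ iterations. Each number in the instance has $O(n^2\log n)$ bits.*

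*Proof:* For $2\le t\le m-3$ there are $2(m-t)$ events with first coordinate $t$, of which only the first two are final. The claims therefore apply to
$$\sum_{t=2}^{m-3}\bigl(2(m-t)-3\bigr)=(m-3)^2-1$$
rounds. Each of these contains at least $44m^2$ null iterations. ∎

The theorem holds for every choice of $j$ in step 3, of $\hat O$ in step 4, and of a best basis. It also holds for the Parametric Intersection Algorithm, which agrees with the Intersection Algorithm until an element becomes unreachable.

### 4.6 An instance without null iterations

**Theorem 3.** *For every large $n$ there is an instance on which no iteration can be null and on which, with the numbering above and a suitable choice of the bases $K^*$, the Intersection Algorithm makes $\Omega(n^4)$ iterations.*

*Proof:* Keep $u$, and put
$$f_\delta(S)=f(S)+\delta\,|S|\,(2n-|S|),\qquad\delta>0.$$
The added term is strictly increasing and strictly concave in $|S|$. So $f_\delta$ is monotone and submodular, and no move is null for it.

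Only finitely many bases occur in the parts of the executions analysed above. Each has $n$ orders, so each remains a positive basis for $f_\delta$ when $\delta$ is small. The orders $O_j$ and $O_j*j$ depend on $K$ but not on the function. It suffices to show that, from each of these bases, an iteration for $f_\delta$ can reproduce an iteration allowed for $f$.

Suppose that the iteration for $f$ is proper. By continuity, for small $\delta$ the order $\hat O$ chosen for $f_\delta$ is also a valid choice for $f$. We take for $K^*$ a best basis for $f$.

Suppose that the iteration for $f$ is null. In the triangular system for $f_\delta$, row $j$ and the sum of rows $j,\dots,n$ give
$$u_j\le\mu_j\,b^j_j\le u(N).$$
As $\delta\to0$, the number $\mu_j$ thus tends to infinity if the move of $j$ is null for $f$, and stays bounded otherwise. The coefficients $\alpha_O$ have positive limits. For small $\delta$ we therefore have $\hat O=O_j$ for some $j$ whose move is null for $f$. We take $K^*=(K\setminus\{O_j\})\cup\{O_j*j\}$.

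The count of Theorem 2 now applies. ∎

## 5 Conclusion

Taken over all inputs and all the choices that the algorithm leaves open, the worst-case number of iterations of the Intersection Algorithm is $\Theta(n^4)$. The iteration bound of [7] can thus be improved by a factor of order $n$ and by no more. Optimizing the Carathéodory step does not change this.

Our examples leave three questions open. First, they use a particular numbering of the orders, and we do not know whether some other tie-breaking rule guarantees $o(n^4)$ iterations. Second, Theorem 3 gives up the best-basis rule, so that rule might always make only $O(n^3)$ proper iterations. Third, our direction is far from uniform, whereas the application to submodular minimization in [7] uses $u=(1,\dots,1)$. The exact worst case for that direction is unknown.
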